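\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\T}{^\top}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gauss}{\texttt{Gaussianize}}

\title{Gaussian Evidence for Diffusion Priors\\ from Bounded Unbiased Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

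\begin{abstract}
A diffusion prior is easy to condition on one kind of evidence: the parameter plus isotropic Gaussian noise. Other evidence is often treated as Gaussian by appeal to the central limit theorem. In $d$ dimensions, this can fail in total variation until the sample size is of order $d^2$. We show how to make the evidence Gaussian. Take unbiased observations of $\theta_*$ with norm at most $R$ and second moments at most $\sigma^2 I$, whose laws are unknown and may depend on the past. Using $N$ of them in expectation, a simple algorithm returns a vector within total variation $\delta$ of $\cN(\theta_*, vI)$, where $v = (1+\eta)\sigma^2/N + O(\eta^{-2}R^2\log(N/\delta)/N^2)$ for any $\eta \in (0,1]$. The bound does not involve $d$. For $v \le \sigma^2 \le R^2$, its leading constant is optimal as $\delta \to 0$, and the sample size is optimal up to a constant factor when $4^{-d} \le \delta \le c\sigma^2/R^2$. Any accurate diffusion model then samples from the posterior given this evidence. For priors with $e^H$ atoms and $R^2 = d\sigma^2$, with $H$ between about $\log d$ and $d/\log d$, no method that makes subexponentially many denoiser calls improves on our worst-case sample size for constant error by more than a logarithmic factor. We apply the results to linear contextual bandits.
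\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{contextual bandit}, an agent learns an unknown parameter $\theta_* \in \R^d$ from the rewards of its own actions. \emph{Thompson sampling} acts on a sample from the posterior of $\theta_*$, and its regret bounds improve as the prior becomes more informative \cite{russo}. Kveton et al.\ \cite{kveton} represent the prior by a learned \emph{diffusion model}. They summarize the observations by a Gaussian, exactly in linear models with Gaussian noise and by the Laplace approximation in generalized linear models (GLMs). They close by suggesting that, under suitable assumptions, the \emph{central limit theorem (CLT)} should extend Gaussian summaries to any observation model once there are enough observations.

We ask how many observations are enough. A learned diffusion model is trained only on inputs with Gaussian noise, and nothing constrains it on inputs that this noise rarely produces. So we require the summary to be Gaussian in total variation. The CLT is slow in this distance. Even after smoothing, a sample mean can be far from Gaussian until the sample size is of order $d^2$ (Proposition~\ref{prop:clt}). By then, $\theta_*$ is well estimated without any prior.

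Our main contribution is an algorithm that turns bounded unbiased observations into Gaussian evidence (Theorem~\ref{thm:main}). It averages a Poisson number of observations, gives a few of them large random weights, and adds noise with a covariance computed from the same observations. It knows neither their law nor their mean, and they may be collected adaptively. In the usual scaling, where observations have norm $\sqrt d$ and unit second moments, the output is Gaussian with essentially the CLT variance as soon as $N \gg d\log d$. It is also Gaussian for $N \ll d$, with a larger variance. Every guarantee for the Gaussian location model, for any prior, algorithm and bounded loss, therefore transfers to these observations. For i.i.d.\ data, the method can also match an unknown covariance (Corollary~\ref{cor:efficient}).

Second, we prove two lower bounds. The first shows that both terms in our variance are needed, including the logarithm, when the error is polynomially small (Theorem~\ref{thm:lower}). The second covers every way of using a black-box denoiser, whether or not it forms Gaussian evidence. With a prior on $e^H$ points, the worst-case sample size for constant error is $\sqrt{dH}$ up to logarithmic factors, unless the denoiser is called $e^{\Omega(H)}$ times (Theorem~\ref{thm:blackbox}). Our method attains this with one call.

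Finally, we obtain a posterior sampler whose error is that of the pre-trained model plus $\delta$ (Theorem~\ref{thm:posterior}). It conditions on the Gaussian evidence, which may carry less information than the full history. In linear contextual bandits with i.i.d.\ contexts and bounded rewards, it gives a regret bound that can be nontrivial long before round $d$ (Theorem~\ref{thm:bandit}).

\section{Setting}
\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the positive semidefinite order, and $\TV$ for the total variation distance between laws. The vector $Z \sim \cN(0,I)$ is independent of everything else. The letters $C$ and $c$ denote large and small positive universal constants, which may change between occurrences.

The agent receives a stream $X_1, X_2, \ldots \in \R^d$, adapted to a filtration $(\cF_\ell)$. If $\theta_*$ is random, the following assumption is understood conditionally on it.

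\begin{assumption}
\label{ass:stream}
For all $\ell \ge 1$, almost surely,
\[
\E[X_\ell \mid \cF_{\ell-1}] = \theta_*\,, \qquad
\E[X_\ell X_\ell\T \mid \cF_{\ell-1}] \preceq \sigma^2 I\,, \qquad
\|X_\ell\| \le R\,.
\]
\end{assumption}

The observations may be discrete or skewed, and their conditional covariances need not converge.

\subsection{Linear Model}
\label{sec:linear}

Let $y_\ell \in [-1,1]$ have mean $\phi_\ell\T\theta_*$ given the past and the feature vector $\phi_\ell$. Suppose that $\|\phi_\ell\|^2 \le r$, and that $\Lambda_\ell = \E[\phi_\ell\phi_\ell\T \mid \cF_{\ell-1}]$ is known and satisfies $\Lambda_\ell \succeq \lambda_0 I$. Then
\begin{equation}
X_\ell = \Lambda_\ell^{-1}\phi_\ell y_\ell
\label{eq:linear}
\end{equation}
satisfies Assumption~\ref{ass:stream} with $\sigma^2 = 1/\lambda_0$ and $R^2 = r/\lambda_0^2$. No model of the noise is needed.

\subsection{Generalized Linear and Other Models}
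\label{sec:glm}

In any model with i.i.d.\ observations, let $X_\ell$ be a bounded statistic of observation $\ell$, with mean $\xi(\theta_*)$. Then Assumption~\ref{ass:stream} holds with $\xi(\theta_*)$ in place of $\theta_*$. If $\xi$ is known and injective, we can take $\xi(\theta_*)$ as the parameter and train the diffusion model on prior samples mapped by $\xi$. In a GLM with bounded features and responses, and mean function $g$, the choice $X_\ell = \phi_\ell y_\ell$ gives $\xi(\theta) = \E[\phi\, g(\phi\T\theta)]$. If $g$ is strictly increasing and $\E[\phi\phi\T] \succ 0$, then $(\xi(\theta)-\xi(\theta'))\T(\theta-\theta') > 0$ for $\theta \ne \theta'$, so $\xi$ is injective.

\subsection{Towards Gaussian Evidence}

The obvious summary is the sample mean $\bar X$, with some noise added to remove its discreteness. It can be far from Gaussian for all $d \le N \ll d^2$.

\begin{proposition}
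\label{prop:clt}
Let $4 \le d \le N$, and let $X_1, \ldots, X_N$ be independent and uniform on $\{\sqrt d\, e_1, \ldots, \sqrt d\, e_d\}$, so that $\sigma = 1$ and $R = \sqrt d$. For every $s \in [0,1]$ and $\Gamma \succeq 0$,
\[
\TV\big(\bar X + \sqrt{s/N}\, Z,\ \cN(\theta_*, \Gamma)\big) \ge 1/2 - CN/d^2\,.
\]
\end{proposition}
\begin{proof}
Each coordinate is slightly skewed, and the $d$ coordinates together reveal this. See Appendix~\ref{app:clt}.
\end{proof}

\section{Diffusion Models}
\label{sec:diffusion}

We use the formulation of \cite{ho} and the notation of \cite{kveton}.

\textbf{Forward process.} Under the measure $q$, the variable $S_0$ is drawn from the prior of $\theta_*$, and $q(s_t \mid s_{t-1}) = \cN(s_t; \sqrt{\alpha_t}s_{t-1}, (1-\alpha_t)I)$ for $t = 1, \ldots, T$. Let $\bar\alpha_t = \alpha_1\cdots\alpha_t$. Then
\begin{equation}
(S_0, S_t) \text{ has the law of } \big(\theta_*,\ \sqrt{\bar\alpha_t}\,(\theta_* + \sqrt{v_t}\, Z)\big)\,, \qquad v_t = (1-\bar\alpha_t)/\bar\alpha_t\,.
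\label{eq:forward}
\end{equation}

\textbf{Reverse process.} The measure $p$ is a learned Markov chain $S_T \to \dots \to S_0$. Its error when started at stage $t$ is
\[
\Delta_t = \E_{s_t \sim q}\, \TV\big(q(s_0 \mid s_t),\ p(s_0 \mid s_t)\big)\,.
\]
By Pinsker's inequality and the chain rule, $2\Delta_t^2 \le \KL(q(s_{0:T}) \,\|\, p(s_{0:T}))$. The right side is what variational training minimizes, up to an additive constant.

\textbf{Denoiser.} The learned network can also be viewed as an estimate $\hat D_v$ of $D_v(y) = \E[\theta_* \mid \theta_* + \sqrt v Z = y]$. We call it \emph{$\varepsilon$-accurate} if $\E\|\hat D_v(Y) - D_v(Y)\|^2 \le \varepsilon^2$ for $Y = \theta_* + \sqrt v Z$ and all $v > 0$. The derivative of the mutual information $\mathcal I(\theta_*; Y)$ in $1/v$ is half the minimum mean squared error \cite{guo}, and this error is nonincreasing in $1/v$. Hence
\begin{equation}
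\E\|D_v(Y) - \theta_*\|^2 \le 2v\, \mathcal I(\theta_*; Y)\,.
\label{eq:immse}
\end{equation}

\section{Posterior Sampling}
\label{sec:posterior}

By \eqref{eq:forward}, a draw from $\cN(\theta_*, v_t I)$ is a valid input to stage $t$ of the reverse process, after scaling. Sections~\ref{sec:evidence} and~\ref{sec:key} show how to produce this draw. Section~\ref{sec:optimality} shows that its cost is optimal, and Section~\ref{sec:sampler} combines it with the prior.

\subsection{Gaussian Evidence}
\label{sec:evidence}

\begin{algorithm}[t]
\caption{\gauss: Gaussian evidence from unbiased observations.}
\label{alg:gauss}
\begin{algorithmic}[1]
\State \textbf{Input:} Stream $(X_\ell)$, budget $N$, variance $v$, slack $\eta$
\State Draw $M \sim \mathrm{Poisson}(N)$ and i.i.d.\ pairs $(\zeta_\ell, a_\ell) \sim \nu_\eta$, independently of the stream
\State $\bar\theta \gets N^{-1}\sum_{\ell=1}^M \zeta_\ell X_\ell$ \ and \ $Q \gets N^{-2}\sum_{\ell=1}^M a_\ell X_\ell X_\ell\T$
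\State If $Q \preceq vI$, draw $Y \sim \cN(\bar\theta, vI - Q)$. Otherwise $Y \gets \bar\theta$
\State \textbf{Output:} Evidence $Y$
\end{algorithmic}
\end{algorithm}

Our method is Algorithm~\ref{alg:gauss}. The weight distribution $\nu_\eta$ depends only on $\eta$ and is given by Lemma~\ref{lem:weights}. The expected running time is $O(Nd^2 + d^3)$ operations on real numbers.

\begin{theorem}
\label{thm:main}
There is a universal constant $C_*$ with the following property. Let Assumption~\ref{ass:stream} hold, and let $N \ge 1$, $\eta \in (0,1]$ and $\delta \in (0,1/2]$. If
\begin{equation}
v \ge (1+\eta)\frac{\sigma^2}{N} + \frac{C_*}{\eta^2}\cdot\frac{R^2\log(N/\delta)}{N^2}\,,
\label{eq:variance}
\end{equation}
then the output of \gauss{} satisfies $\TV(Y, \cN(\theta_*, vI)) \le \delta$.
\end{theorem}
\begin{proof}
The proof, in Appendix~\ref{app:main}, lets the observations arrive at Poisson times. At each time, we complete the partial sum with a Gaussian vector that supplies the missing mean and the unused variance. The law of the completed sum is almost a martingale as long as some variance is left. A matrix concentration bound shows that it rarely runs out.
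\end{proof}

The first term in \eqref{eq:variance} is the variance that the CLT predicts in the worst direction. Let $R^2 = d\sigma^2$ and $\delta = d^{-10}$. If $N/(d\log d) \to \infty$, we can let $\eta \to 0$ slowly and take $v = (1+o(1))\sigma^2/N$. This applies in particular to the example in Proposition~\ref{prop:clt}.

For i.i.d.\ data, boundedness can be relaxed. Replace each observation of norm above $R$ by zero, and let $\pi = \Prob(\|X_1\| > R)$. By the Cauchy--Schwarz inequality, the mean moves by at most $\sigma\sqrt\pi$. Since $v \ge \sigma^2/N$, the theorem holds with error $\delta + \sqrt{N\pi}$.

A small pilot sample lets us center and whiten the data. This gives a Gaussian estimator with nearly the covariance of the sample mean, in all directions at once.

\begin{corollary}
\label{cor:efficient}
Let $X_1, \ldots, X_N$ be i.i.d.\ with unknown mean $\theta_*$ and unknown covariance $\Sigma \succ 0$, and let $\|\Sigma^{-1/2}(X_1 - \theta_*)\|^2 \le r$ almost surely. Let $\eta \in (0,1]$, $\delta \in (0,1/2]$ and $N \ge C\eta^{-3} r\log(N/\delta)$. From the sample and $\eta$ alone, a randomized polynomial-time algorithm computes $(\hat\theta, \hat\Gamma)$ such that
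\[
\Prob\big(\hat\Gamma \preceq (1+\eta)\Sigma/N\big) \ge 1-\delta\,, \qquad
\TV\big((\hat\theta, \hat\Gamma),\ (\theta_* + \hat\Gamma^{1/2}Z, \hat\Gamma)\big) \le \delta\,.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:efficient}.
\end{proof}

\subsection{Key Identity in Theorem~\ref{thm:main}}
\label{sec:key}

We first explain the weights by a formal calculation, which is not part of the proof. Suppose that
\begin{equation}
\E \exp(\zeta s - a s^2/2) = 1 + s\,.
\label{eq:identity}
\end{equation}
Put $s = i\omega\T X_\ell/N$. In the characteristic function of $Y$, observation $\ell$ contributes the factor $\exp(\zeta_\ell s - a_\ell s^2/2)$. By \eqref{eq:identity}, its average over the weights is \emph{linear} in $X_\ell$, so only the mean of $X_\ell$ matters. Ignoring the constraint $Q \preceq vI$, we get
\[
\E e^{i\omega\T Y} = e^{-v\|\omega\|^2/2}\, \E\big[(1 + i\omega\T\theta_*/N)^M\big] = e^{i\omega\T\theta_* - v\|\omega\|^2/2}\,.
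\]

The difficulty is that no probability distribution satisfies \eqref{eq:identity} for all $s$, because the right side is negative for $s < -1$. We also need $\E a$ close to one to avoid wasting variance. The constant pair $(\zeta, a) = (1,1)$ satisfies \eqref{eq:identity} up to $O(s^3)$. We correct all higher orders with rare weights of size about $1/\eta$. They occur with probability of order $\eta^3$ and so cost only order $\eta$ in variance. The next lemma states the version of \eqref{eq:identity} that we use. For a function $F$ on $\R$, let $F_s$ be its convolution with $\cN(0,s)$.

\begin{lemma}
\label{lem:weights}
There is a universal constant $c_0 \in (0,1)$ with the following property. Let $\eta \in (0,1]$ and $\kappa = c_0\eta$. There is a probability distribution $\nu_\eta$ of pairs $(\zeta, a) \in \R \times [1,\infty)$ such that:
\begin{enumerate}
\item[(a)] $(\zeta, a) = (1,1)$ with probability at least $1 - C\eta^3$.
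\item[(b)] $\E e^{\lambda a} \le 1 + (1+\eta)\lambda$ for $\lambda = \kappa^2/8$.
\item[(c)] For every $A \ge \kappa^{-2}$ and continuous $F : \R \to [0,1]$, we have $\Prob(a > A) \le e^{-\kappa^2 A/4}$ and
\[
\big|\E[\I{a \le A}\, F_{A-a}(\zeta)] - F_A(0) - F_A'(0)\big| \le e^{-\kappa^2 A/4}\,.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Appendix~\ref{app:weights} constructs $\nu_\eta$ explicitly. We write the required correction as a signed weight on a Brownian path, and stop the path when it enters a cone. The weight becomes positive after conditioning on the stopping point.
\end{proof}

\subsection{Optimality}
\label{sec:optimality}

Consider any randomized procedure that reads observations until a stopping time and returns $Y$. Require $\TV(Y, \cN(\theta_*, vI)) \le \delta$ for all i.i.d.\ streams that satisfy Assumption~\ref{ass:stream}. Let $N_*$ be the infimum, over such procedures, of the worst-case expected number of observations.

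\begin{theorem}
\label{thm:lower}
Let $0 < v \le \sigma^2 \le R^2$.
\begin{enumerate}
\item[(a)] For every $\eta > 0$, there is $\delta_0 > 0$, depending only on $\eta$, such that $N_* \ge (1-\eta)\sigma^2/v$ for $\delta \le \delta_0$.
\item[(b)] If $k \in \{1, \ldots, d\}$ and $\delta \le 2^{-k-3}\sigma/R$, then $N_* \ge \frac14 R\sqrt{k/v}$.
\item[(c)] If $4^{-d} \le \delta \le c\sigma^2/R^2$, then, up to universal constant factors,
\[
N_* \asymp \frac{\sigma^2}{v} + R\sqrt{\frac{\log(1/\delta)}{v}}\,,
\]
and \gauss{} attains this order.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is a change of measure. For (b), we perturb the all-zero stream by a rare large observation. The procedure must look long enough to notice it, or else it leaves too much mass in some orthant. See Appendix~\ref{app:lower}.
\end{proof}

For $\delta = 0$, part (b) gives $N_* \ge \frac14 R\sqrt{d/v}$. So a dimension-free result must allow a positive error.

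\subsection{Diffusion Model Posterior}
\label{sec:sampler}

Choose a stage $t$ such that $v_t$ satisfies \eqref{eq:variance}. Run \gauss{} with $v = v_t$, set $S_t = \sqrt{\bar\alpha_t}\, Y$, and run the unmodified reverse process from stage $t$. Let $\tilde\theta$ be its final state.

\begin{theorem}
\label{thm:posterior}
Let $\theta_*$ be drawn from any prior, and let Assumption~\ref{ass:stream} hold. Then the law of $(\theta_*, S_t, \tilde\theta)$ is within total variation $\delta + \Delta_t$ of the ideal law, under which $S_t \sim q$, and $\theta_*$ and $\tilde\theta$ are independent draws from $q(s_0 \mid S_t)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} conditionally on $\theta_*$. By \eqref{eq:forward}, the law of $(\theta_*, S_t)$ is within $\delta$ of $q(s_0, s_t)$. Appending a draw from $p(s_0 \mid s_t)$ to both pairs does not increase the distance. Under $q$, replacing this kernel by $q(s_0 \mid s_t)$ changes the law by $\Delta_t$.
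\end{proof}

One might hope to use the prior with fewer observations by some other route, such as likelihood guidance or particle methods. The next theorem rules this out in the worst case, for algorithms that access the prior only through denoiser calls at inputs of their choice.

\begin{theorem}
\label{thm:blackbox}
Let $\varepsilon \in (0,1/4]$, $L = \log(d/\varepsilon)$ and $CL \le H \le cd/L$. An instance consists of a prior on at most $e^H$ points of the unit ball, an $\varepsilon$-accurate denoiser, and a stream that satisfies Assumption~\ref{ass:stream} with $\sigma = 1$ and $R = \sqrt d$.
\begin{enumerate}
\item[(a)] With at most $C\sqrt{dHL}$ observations and one denoiser call, \gauss{} gives an estimate with $\E\|\hat\theta - \theta_*\|^2 \le 1/4$ on every instance.
\item[(b)] Every algorithm that uses at most $c\sqrt{dH/L}$ observations and at most $e^{cH}$ denoiser calls has $\E\|\hat\theta - \theta_*\|^2 \ge 1/2$ on some instance. This holds even in the noiseless linear model with features uniform on $\{\sqrt d\, e_1, \ldots, \sqrt d\, e_d\}$.
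\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) combines Theorem~\ref{thm:main} and \eqref{eq:immse}. In (b), the prior is a random code, and the denoiser ignores inputs with an unusually large coordinate. A few observed coordinates then cannot single out the true codeword. See Appendix~\ref{app:blackbox}.
\end{proof}

The obstacle in (b) is the limited access to the prior. On the hard instances, an algorithm that knew all atoms could return any atom consistent with the data. By a union bound, it would need only $O(H)$ observations.

\section{Application to Contextual Bandits}
\label{sec:bandits}

There are $K$ actions and $n \ge 3$ rounds. In round $k$, the agent sees a context $x_k$, takes an action $A_k$, and receives a reward $y_k \in [-1,1]$ with conditional mean $\phi(x_k, A_k)\T\theta_*$. The reward law is otherwise arbitrary and unknown. The contexts are i.i.d.\ and independent of $\theta_*$. We assume that the features are bounded and whitened,
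\begin{equation}
\|\phi(x,a)\|^2 \le r\,, \qquad \frac1K\sum_{a=1}^K \E[\phi(x,a)\phi(x,a)\T] = I\,.
\label{eq:features}
\end{equation}
The Bayes regret is $\Reg(n) = \sum_{k=1}^n \E[\max_a \phi(x_k,a)\T\theta_* - \phi(x_k,A_k)\T\theta_*]$.

By Section~\ref{sec:linear}, Theorem~\ref{thm:posterior} applies to the data of any adaptive policy whose design matrices are known and bounded below. The simplest use is to explore and then commit. Let $H \ge 1$ be an upper bound on $\mathcal I(\theta_*; \theta_* + Z/\sqrt n)$. For a discrete prior, any upper bound on its entropy will do. Set
\[
N = (KH)^{1/3}n^{2/3} + (KHr\log n)^{1/4}n^{1/2}\,, \qquad
v = \frac2N + \frac{2C_* r\log n}{N^2}\,.
\]
The agent acts uniformly at random for $\mathrm{Poisson}(N)$ rounds and passes the vectors \eqref{eq:linear} to \gauss{} with $\eta = 1$. It then acts greedily with respect to either a posterior sample $\tilde\theta$ or the denoised evidence $\hat D_v(Y)$.

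\begin{theorem}
\label{thm:bandit}
(a) Assume \eqref{eq:features}. If the agent uses the sample $\tilde\theta$ from a stage with $v \le v_t \le 2v$, then
\[
\Reg(n) \le C\big[(KH)^{1/3}n^{2/3} + (KHr\log n)^{1/4}n^{1/2}\big] + 2n\Delta_t\,.
\]
If it uses an $\varepsilon$-accurate denoiser, the same bound holds with $n\sqrt{2K}\,\varepsilon$ in place of $2n\Delta_t$.

(b) Let $\varepsilon$, $L$ and $H$ be as in Theorem~\ref{thm:blackbox}, and let $n \le c\sqrt{dH/L}$. Consider an agent that accesses the prior only through at most $e^{cH}$ denoiser calls. Then $\Reg(n) \ge n/2$ on some problem with $K = 2$, $r = d$, a prior on at most $e^H$ points, and an $\varepsilon$-accurate denoiser.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bandit}.
\end{proof}

Thus, for $K = 2$, $r = d$ and small $\varepsilon$, the worst-case number of rounds before a black-box diffusion prior becomes useful is $\sqrt{dH}$, up to logarithmic factors.

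\section{Related Work}
\label{sec:related}

Diffusion priors were brought to bandits in \cite{hsieh,aouali,kveton}. Conditioning them on general linear measurements is cryptographically hard \cite{gupta}. It is well known that isotropic Gaussian evidence can be handled by starting the reverse process midway. Xun et al.\ \cite{xun} use this, and create such evidence by adding noise that is much larger than the error of a rough estimate. Our noise is of the same size as the error once $N \gg d\log d$. Other guarantees assume a Gaussian design \cite{jalal,berthier} or a sparse prior \cite{lee}. Random codes also underlie the query lower bounds for unconditional sampling in \cite{xunprice}.

High-dimensional CLTs study the sample mean itself. For isotropic vectors of norm $\sqrt d$, the bound of \cite{bentkus} for convex sets needs $N \gg d^{7/2}$, and the Wasserstein bounds of \cite{zhai,eldan} need $N \gg d^2$. Rectangles allow much larger $d$ \cite{cck}, but they do not control a black-box network. The closest work in technique is that of Eldan et al.\ \cite{eldan}, who embed each summand in a continuous martingale built from its law. Completing the quadratic variation of a martingale to obtain a Gaussian is also classical. Our weights play the role of an embedding that needs neither the law nor the mean, which is why an algorithm can use it.

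Reductions between statistical models pursue the same goal for a known source family. Rejection kernels turn two Bernoulli laws into two Gaussians \cite{brennan}. Lou et al.\ \cite{lou} treat Laplace, Erlang and uniform location models, using signed kernels built from derivatives of the target density. Bernoulli factories \cite{nacu} and sequential reproduction of one known experiment from another \cite{li} are exact and use a random sample size. We know of no earlier reduction that covers unknown laws with dependent coordinates, has no dependence on dimension, and retains the CLT variance.

Several ingredients have precedents. The identity $\E(1+s/N)^M = e^s$ is the Poisson estimator \cite{beskos}, recently used for high-accuracy sampling in \cite{chen}. Subtracting an empirical covariance from injected noise is a second-order correction in stochastic gradient Langevin dynamics \cite{vollmer,das}. The wild bootstrap uses weights that match a third moment \cite{mammen}. Our weights correct all orders at once. Our matrix concentration step follows \cite{ahlswede}, with the dimension removed in the spirit of \cite{hsu}.

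\section{Conclusions}
\label{sec:conclusions}

Bounded unbiased observations can be converted into Gaussian evidence at an optimal sample cost, in the range of Theorem~\ref{thm:lower}, without knowing their law. Any accurate diffusion prior can then be conditioned on this evidence. The approach has two main limitations.

\textbf{Information loss.} We sample from the posterior given $Y$, whose noise level is set by the worst direction. If the design is poorly conditioned, the full history can be much more informative.

\textbf{Unbiasedness.} In linear models, we need the second moment of a random design. In GLMs, we work with the mean parameter. Adversarial contexts are not covered.

\textbf{Future work.} We do not know the optimal dependence on $\eta$ in \eqref{eq:variance}, or the order of $N_*$ outside the range in Theorem~\ref{thm:lower}(c). We do not claim that the exponent $2/3$ in Theorem~\ref{thm:bandit} is optimal, and that theorem does not analyze the algorithm of \cite{kveton}.

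\begin{thebibliography}{99}
\small
\bibitem{ahlswede} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{aouali} I. Aouali. Diffusion models meet contextual bandits with large action spaces. arXiv, 2024.
\bibitem{bentkus} V. Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference}, 2003.
\bibitem{berthier} R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950, 2017.
\bibitem{beskos} A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B}, 2006.
\bibitem{brennan} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.
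\bibitem{chen} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{cck} V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 2017.
\bibitem{das} A. Das, D. Nagaraj, and A. Raj. Utilising the CLT structure in stochastic gradient based sampling: Improved analysis and faster algorithms. In \emph{COLT}, 2023.
\bibitem{eldan} R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 2020.
\bibitem{guo} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. In \emph{ICML}, 2024.
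\bibitem{ho} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem{hsieh} Y.-G. Hsieh, S. Kasiviswanathan, B. Kveton, and P. Bl\"obaum. Thompson sampling with diffusion generative prior. In \emph{ICML}, 2023.
\bibitem{hsu} D. Hsu, S. Kakade, and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electron. Commun. Probab.}, 2012.
\bibitem{jalal} A. Jalal, S. Karmalkar, A. Dimakis, and E. Price. Instance-optimal compressed sensing via posterior sampling. In \emph{ICML}, 2021.
\bibitem{joagdev} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 1983.
\bibitem{kveton} B. Kveton, B. Oreshkin, Y. Park, A. Deshmukh, and R. Song. Online posterior sampling with a diffusion prior. In \emph{NeurIPS}, 2024.
\bibitem{lee} I. Lee, X. Xu, and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
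\bibitem{li} Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.
\bibitem{lou} M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
\bibitem{mammen} E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. \emph{Ann. Statist.}, 1993.
\bibitem{montgomery} S. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 1990.
\bibitem{nacu} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 2005.
\bibitem{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
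\bibitem{vollmer} S. Vollmer, K. Zygalakis, and Y. W. Teh. Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. \emph{JMLR}, 2016.
\bibitem{xun} Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. In \emph{NeurIPS}, 2025.
\bibitem{xunprice} Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{zhai} A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 2018.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:clt}}
\label{app:clt}

Let $m = N/d \ge 1$, and let $N_i$ count the observations equal to $\sqrt d\, e_i$. The vector $W = \sqrt N(\bar X - \theta_*) + \sqrt s Z$ has entries $W_i = (N_i - m)/\sqrt m + \sqrt s Z_i$. The moments of the binomial distribution give
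\[
\E W_i^3 = \frac{(1-1/d)(1-2/d)}{\sqrt m} \ge \frac{3}{8\sqrt m}\,, \qquad \E W_i^6 \le C\,.
\]
Multinomial counts are negatively associated \cite{joagdev}, so increasing functions of two distinct counts have nonpositive covariance. Since $\E[W_i^3 \mid N_i]$ increases in $N_i$, the variance of $\sum_i W_i^3$ is at most $Cd$. Chebyshev's inequality gives $\Prob(\sum_i W_i^3 > 0) \ge 1 - Cm/d$. For a centered Gaussian vector, this probability is at most $1/2$ by symmetry. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By the tower rule, we may take $\cF_\ell = \sigma(X_1, \ldots, X_\ell)$. Let $\kappa$ and $\lambda$ be as in Lemma~\ref{lem:weights}, and set
\[
A = 4\kappa^{-2}\log(8N/\delta)\,, \qquad v' = v - AR^2/N^2\,.
\]
Then $A \ge \kappa^{-2}$ and $e^{-\kappa^2A/4} = \delta/(8N)$. Since $\log(8N/\delta) \le 4\log(N/\delta)$, the choice $C_* = 48/c_0^2$ gives
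\begin{equation}
v' \ge (1+\eta)\frac{\sigma^2}{N} + \frac{R^2\log(4N/\delta)}{\lambda N^2}\,.
\label{eq:vprime}
\end{equation}

\textbf{Upper bound on $\|Q\|$.} Let $U_\ell = X_\ell/R$ and
\[
V_\ell = \sum_{j \le \ell} a_j U_j U_j\T\,, \qquad \Psi_\ell = \tr(e^{\lambda V_\ell} - I) \ge 0\,, \qquad \Sigma_\ell = \E[U_\ell U_\ell\T \mid \cF_{\ell-1}]\,.
\]
Then $Q = R^2 V_M/N^2$, $\Sigma_\ell \preceq (\sigma^2/R^2)I$ and $\tr\Sigma_\ell \le 1$. Put $\mu = (1+\eta)\lambda \le 1$ and $\gamma = \mu\sigma^2/R^2$.

For $\|u\| \le 1$, convexity gives $e^{\lambda a uu\T} \preceq I + (e^{\lambda a}-1)uu\T$. We combine this with Lemma~\ref{lem:weights}(b) and the Golden--Thompson inequality $\tr e^{B+B'} \le \tr(e^B e^{B'})$. Given the first $\ell-1$ observations and weights, the mean of $\Psi_\ell$ is at most
\[
\Psi_{\ell-1} + \mu\tr(e^{\lambda V_{\ell-1}}\Sigma_\ell)
= \Psi_{\ell-1} + \mu\tr\big((e^{\lambda V_{\ell-1}} - I)\Sigma_\ell\big) + \mu\tr\Sigma_\ell
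\le (1+\gamma)\Psi_{\ell-1} + 1\,.
\]
Hence $\E\Psi_\ell \le \ell(1+\gamma)^{\ell-1}$. Averaging over the independent variable $M$ gives $\E\Psi_M \le Ne^{\gamma N}$. Therefore $\E e^{\lambda\|V_M\|} \le 1 + \E\Psi_M \le 2Ne^{\gamma N}$. By Markov's inequality, $\lambda\|V_M\| \le \gamma N + \log(4N/\delta)$ with probability at least $1-\delta/2$. With \eqref{eq:vprime}, this gives
\begin{equation}
\Prob(\|Q\| > v') \le \delta/2\,.
\label{eq:overflow}
\end{equation}

\textbf{Effect of one observation.} Fix a smooth compactly supported $f : \R^d \to [0,1]$. For $0 \preceq B \preceq vI$, define
\[
h(x, B) = \E f\big(x + (vI - B)^{1/2}Z\big)\,.
\]
This function has a bounded gradient in $x$. Suppose that $B \preceq v'I$ and $\|u\| \le R/N$. Then $B + Auu\T \preceq vI$, so $F(z) = h(x + zu, B + Auu\T)$ is well defined. Adding the covariances of independent Gaussians shows that
\[
F_{A-a}(z) = h(x + zu, B + a uu\T) \quad \text{for } 0 \le a \le A\,.
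\]
In particular, $F_A(0) = h(x,B)$ and $F_A'(0) = u\T\nabla h(x,B)$. Lemma~\ref{lem:weights}(c) now gives
\begin{equation}
\Big|\E_{\zeta,a}\big[\I{a \le A}\, h(x + \zeta u, B + auu\T)\big] - h(x,B) - u\T\nabla h(x,B)\Big| \le \frac{\delta}{8N}\,.
\label{eq:onestep}
\end{equation}

\textbf{Interpolation.} Let $(M_s)_{s \in [0,1]}$ be a Poisson process of rate $N$, independent of the stream and weights, with $M_1 = M$. Define
\[
x_s = (1-s)\theta_* + \frac1N\sum_{\ell \le M_s}\zeta_\ell X_\ell\,, \qquad
Q_s = \frac1{N^2}\sum_{\ell \le M_s} a_\ell X_\ell X_\ell\T\,.
\]
Let $\tau$ be the first arrival time at which the new weight $a_\ell$ exceeds $A$ or $\|Q_s\|$ exceeds $v'$. Set $\tau = \infty$ if there is none. Let $G_s = h(x_s, Q_s)$ for $s < \tau$. If the weight that arrives at time $\tau$ is at most $A$, then $Q_\tau \preceq vI$ and we set $G_\tau = h(x_\tau, Q_\tau)$. Otherwise we set $G_\tau = 0$. The process is constant after $\tau$, and it takes values in $[0,1]$.

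Between arrivals, $G_s$ has derivative $-\theta_*\T\nabla h(x_s, Q_s)$. Arrivals occur at rate $N$. Given the history at a time $s < \tau$, the next observation $X$ has mean $\theta_*$, and its weights are independent of it. Let $J_s$ be the conditional mean of the jump that an arrival at time $s$ would cause. Applying \eqref{eq:onestep} with $u = X/N$ and averaging over $X$ gives
\[
\big|J_s - \theta_*\T\nabla h(x_s, Q_s)/N\big| \le \delta/(8N)\,.
\]
By the compensation formula for marked point processes,
\[
|\E G_1 - G_0| = \Big|\E\int_0^{\tau\wedge 1}\big(NJ_s - \theta_*\T\nabla h(x_s, Q_s)\big)\, ds\Big| \le \delta/8\,.
\]

At the start, $G_0 = \E f(\theta_* + \sqrt v Z)$. On the event $\tau = \infty$, we have $G_1 = h(\bar\theta, Q)$, which is the conditional mean of $f(Y)$ given the arrivals, observations and weights. By \eqref{eq:overflow} and Lemma~\ref{lem:weights}(c),
\[
\Prob(\tau \le 1) \le N\,\Prob(a > A) + \Prob(\|Q\| > v') \le \delta/8 + \delta/2\,.
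\]
Hence $|\E f(Y) - \E f(\theta_* + \sqrt v Z)| \le 3\delta/4$. The supremum of the left side over $f$ is the total variation distance. \qed

\subsection{Proof of Corollary~\ref{cor:efficient}}
\label{app:efficient}

Let $\gamma = \eta/100$, and note that $d \le r \le N$. Let $\theta_0$ and $\Sigma_0$ be the empirical mean and covariance of the first $N_0 = \lceil\gamma N\rceil$ observations.

The matrix Chernoff bound \cite{tropp} states the following. For $N_0$ i.i.d.\ vectors in $\R^m$ with second moment $I$ and squared norm at most $b$, the empirical second moment is within $\gamma$ of $I$ in operator norm, except with probability $2m e^{-\gamma^2N_0/(3b)}$. Apply it to $(1, \Sigma^{-1/2}(X_\ell - \theta_*))$, with $m = d+1$ and $b = 2r$. With probability at least $1-\delta/3$,
\[
\|\Sigma^{-1/2}(\theta_0 - \theta_*)\| \le \gamma\,, \qquad (1-2\gamma)\Sigma \preceq \Sigma_0 \preceq (1+\gamma)\Sigma\,.
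\]
Condition on such a pilot sample. The remaining vectors $\Sigma_0^{-1/2}(X_\ell - \theta_0)$ have mean $\Sigma_0^{-1/2}(\theta_* - \theta_0)$ and squared norm at most $2r$. Their second moment is at most $\frac{1+\gamma^2}{1-2\gamma}I \preceq (1+3\gamma)I$.

Run \gauss{} on these vectors with budget $(1-3\gamma)N$, slack $\gamma$ and $v = (1+10\gamma)/N$. Consider \eqref{eq:variance} with error $\delta/3$. Its first term is at most $(1+8\gamma)/N$, and its second term is at most $2\gamma/N$ by the assumption on $N$. So Theorem~\ref{thm:main} applies. The Poisson count exceeds the $N - N_0 \ge (1-2\gamma)N$ available observations with probability at most $e^{-\gamma^2N/2} \le \delta/3$.

Return $\hat\Gamma = v\Sigma_0$ and $\hat\theta = \theta_0 + \Sigma_0^{1/2}Y$. If $\Sigma_0$ is singular or the observations run out, return $\hat\theta = \theta_0$ instead. The three errors sum to $\delta$, and $(1+10\gamma)(1+\gamma) \le 1+\eta$. \qed

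\subsection{Proof of Lemma~\ref{lem:weights}}
\label{app:weights}

\textbf{A signed correction.} Let $\psi$ be the density of $\cN(\kappa, 1-\kappa^2)$ with respect to $\cN(0,1)$. A direct calculation gives $\psi(z) = g(\kappa z, \kappa^2)$, where
\[
g(u,w) = (1-w)^{-1/2}\exp\Big(\frac12 - \frac{(1-u)^2}{2(1-w)}\Big)\,.
\]
Each partial derivative of $g$ is bounded on $\R \times [0,1/2]$. Moreover, $g(u,0) = e^{u-u^2/2} = 1 + u + O(|u|^3)$ and $\partial_w g(0,0) = 0$. Taylor's theorem gives $|g(u,w) - 1 - u| \le C(|u|^3 + w|u| + w^2)$. So there is a universal constant $C_1$ such that
\[
|\psi(z) - 1 - \kappa z| \le C_1\kappa^3(1+|z|)^3 \quad \text{for all } z \in \R\,.
\]
Let $\rho = 160C_1\kappa^3$, and take $c_0$ small enough that $\kappa \le 1/160$ and $\rho \le 1/2$. Define
\[
W(z) = 1 + \kappa z - (1-\rho)\psi(z) = \rho(1+\kappa z) + (1-\rho)(1 + \kappa z - \psi(z))\,.
\]
Under $\cN(0,1)$, this function has mean $\rho$. It also satisfies
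\begin{equation}
|W(z) - \rho| \le \rho\,(1+|z|)^3/80\,.
\label{eq:W}
\end{equation}

\textbf{Positivity after stopping.} Let $B$ be a standard Brownian motion and
\[
\tau = \inf\{s \ge 1 : |B_s| \le s\}\,.
\]
For $s \ge 1$, we have $\Prob(\tau > s) \le \Prob(|B_s| > s) \le e^{-s/2}$. We claim that
\begin{equation}
\E[(1+|B_1|)^3 \mid \tau, B_\tau] \le 40\,.
\label{eq:overshoot}
\end{equation}
If $\tau = 1$, then $|B_1| \le 1$ and the claim holds. Otherwise $B_\tau$ has the sign of $B_1$, and by symmetry we may assume that $B_1 = 1+w$ with $w > 0$. Then $B_\tau = \tau$, and $\tau - 1$ is the time at which a Brownian motion with drift $-1$, started at $w$, hits zero. Its density is $w(2\pi s^3)^{-1/2}e^{-(w-s)^2/(2s)}$. So the density of $w$ given $\tau = 1+s$ is proportional to
\[
w\exp\Big(-\frac{(1+w)^2}{2} - \frac{(w-s)^2}{2s}\Big) \ \propto\ w\exp\Big(-\frac{w^2}{2}\Big(1+\frac1s\Big)\Big)\,.
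\]
This is a Rayleigh law with scale at most one. The conditional mean of $(2+w)^3$ is therefore at most $20 + 15\sqrt{\pi/2} < 40$, which proves \eqref{eq:overshoot}.

By \eqref{eq:W} and \eqref{eq:overshoot}, the variable $\bar W = \E[W(B_1) \mid \tau, B_\tau]$ lies in $[\rho/2, 3\rho/2]$. Its mean is $\rho$. Thus
\begin{equation}
\nu_\eta(E) = (1-\rho)\I{(1,1) \in E} + \E\big[\bar W\, \I{(B_\tau/\kappa,\ \tau/\kappa^2) \in E}\big]
\label{eq:nu}
\end{equation}
defines a probability distribution. To sample from its second component, draw $B_1$, draw the inverse Gaussian hitting time if $|B_1| > 1$, and accept with probability $2\bar W/(3\rho)$. The value $\bar W$ is either $W(B_1)$ or a Rayleigh average of $W$, which has a closed form in terms of the normal distribution function.

\textbf{Parts (a) and (b).} Part (a) follows from \eqref{eq:nu}. Since $\E e^{\tau/8} \le C$,
\[
\E e^{\lambda a} - 1 \le (e^\lambda - 1) + \tfrac32\rho\,\E e^{\tau/8} \le \lambda + \lambda^2 + C\kappa^3 \le (1 + C\kappa)\lambda\,.
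\]
This is at most $(1+\eta)\lambda$ when $c_0$ is small.

\textbf{Part (c).} Let $s_0 = \kappa^2A \ge 1$. By \eqref{eq:nu}, $\Prob(a > A) \le \frac32\rho\,\Prob(\tau > s_0) \le e^{-s_0/4}$.

The process $\mathcal M_s = F_{A - s/\kappa^2}(B_s/\kappa)$, for $0 \le s \le s_0$, is a bounded martingale. Differentiating the Gaussian density gives $\E[\kappa B_1\mathcal M_1] = F_A'(0)$. Under the weight $\psi(B_1)$, the variable $B_1/\kappa$ has law $\cN(1, \kappa^{-2}-1)$, so $\E[\psi(B_1)\mathcal M_1] = F_{A-1}(1)$. Hence
\[
\E[W(B_1)\mathcal M_1] = F_A(0) + F_A'(0) - (1-\rho)F_{A-1}(1)\,.
\]
Since $\tau \wedge s_0 \ge 1$, optional stopping shows that the left side also equals
\[
\E[W(B_1)\mathcal M_{\tau\wedge s_0}] = \E[\bar W\,\I{\tau \le s_0}\mathcal M_\tau] + \E[W(B_1)\I{\tau > s_0}\mathcal M_{s_0}]\,.
\]
Comparing with \eqref{eq:nu}, we obtain
\[
F_A(0) + F_A'(0) - \E[\I{a \le A}F_{A-a}(\zeta)] = \E[W(B_1)\I{\tau > s_0}\mathcal M_{s_0}]\,.
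\]
By \eqref{eq:W}, $\E W(B_1)^2 \le C\rho^2 \le 1$ when $c_0$ is small. The Cauchy--Schwarz inequality bounds the right side in absolute value by $\Prob(\tau > s_0)^{1/2} \le e^{-s_0/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Fix a valid procedure. Let $M$ be its sample size, and suppose that $\E M \le N$ on every admissible stream.

\textbf{Part (a).} Fix $h \in (0,1)$. Let $P_0$ and $P_1$ be the laws on $\{\pm\sigma e_1\}$ with means $0$ and $h\sqrt v\, e_1$. Both are admissible, and
\[
\KL(P_0 \,\|\, P_1) = -\tfrac12\log(1 - h^2v/\sigma^2) \le \frac{h^2v}{2\sigma^2(1-h^2)}\,.
\]
Let $P_0'$ and $P_1'$ be the corresponding laws of the first coordinate of $Y/\sqrt v$. Wald's identity and data processing give $\KL(P_0' \,\|\, P_1') \le N\,\KL(P_0 \,\|\, P_1)$. These two laws are within $\delta$ of $\cN(0,1)$ and $\cN(h,1)$. The divergence is jointly lower semicontinuous in total variation. So $\KL(P_0' \,\|\, P_1') \ge (1-h^2)h^2/2$ once $\delta$ is below a threshold that depends only on $h$. Then $N \ge (1-h^2)^2\sigma^2/v$, and we take $h$ small.

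\textbf{Part (b).} For $s \in \{\pm1\}^k$, let $E_s$ be the event that $s_iY_i < 0$ for all $i \le k$. Write $\Prob_0$ and $\E_0$ for the stream $X_\ell \equiv 0$. The events are disjoint, so some $s$ satisfies $\E_0[M\,\mathbf 1_{E_s}] \le 2^{-k}N$. Fix this $s$ and pad it with zeros to a vector in $\R^d$.

Let $u = \sigma/R \le 1$ and $\pi = (u/R)\sqrt{v/k}$. Consider the stream that equals $Rs/\sqrt k$ with probability $\pi$ and zero otherwise. It is admissible because $\pi \le \sigma^2/R^2$. Under this stream, keep only the runs in which all observations read are zero. This gives
\[
\Prob(E_s) \ge \E_0[(1-\pi)^M\mathbf 1_{E_s}] \ge \Prob_0(E_s) - \pi\E_0[M\,\mathbf 1_{E_s}] \ge 2^{-k}(1 - \pi N) - \delta\,.
\]
The mean of the stream satisfies $s_i\theta_{*,i}/\sqrt v = u/k$ for $i \le k$. The normal distribution function $\Phi$ is log-concave, so $\Phi(-x) \le \frac12e^{-\sqrt{2/\pi_0}\,x}$, where $\pi_0 = 3.14\ldots$ is the usual constant. Therefore
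\[
\Prob(E_s) \le \Phi(-u/k)^k + \delta \le 2^{-k}e^{-0.79u} + \delta \le 2^{-k}(1 - u/2) + \delta\,.
\]
The two bounds give $\pi N \ge u/2 - 2^{k+1}\delta \ge u/4$, which is the claim.

\textbf{Part (c).} For small $c$, part (a) gives $N_* \ge \sigma^2/(2v)$. Let $k = \lfloor\frac12\log_2(1/\delta)\rfloor \le d$. If $c \le 1/64$, then $k \ge 3$ and $2^{k+3}\delta \le 8\sqrt\delta \le \sigma/R$. So part (b) gives the second term of the lower bound.

For the upper bound, $\log N \le N\sigma^2/R^2 + \log(R^2/\sigma^2) \le N\sigma^2/R^2 + \log(1/\delta)$. Thus, for $\eta = 1$, the right side of \eqref{eq:variance} is at most $C\sigma^2/N + CR^2\log(1/\delta)/N^2$. This is at most $v$ when $N$ is a large constant multiple of the claimed order. \qed

\subsection{Proof of Theorem~\ref{thm:blackbox}}
\label{app:blackbox}

\textbf{Part (a).} Take $v = 1/(32H)$, $\eta = 1$, $\delta = 1/64$ and $N = C\sqrt{dHL}$. Then \eqref{eq:variance} holds. Return zero if $M > 2N$, which has probability at most $1/64$. Otherwise return the projection of $\hat D_v(Y)$ onto the unit ball.

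For exactly Gaussian evidence, orthogonality and \eqref{eq:immse} bound the mean squared error by $2vH + \varepsilon^2 \le 1/8$. The loss is at most $4$, so the two sources of error add at most $4/32$.

\textbf{Instance for part (b).} The assumptions imply that $d$ and $H$ are large. Draw $J = \lfloor e^H\rfloor$ independent uniform vectors $s_1, \ldots, s_J \in \{\pm1\}^d$. The prior is uniform on the list of vectors $s_j/\sqrt d$. The features are uniform on $\{\sqrt d\, e_i\}$ and there is no noise. Each observation reveals one sign of $\theta_*$, and \eqref{eq:linear} satisfies Assumption~\ref{ass:stream} with $\sigma = 1$ and $R = \sqrt d$.

Call $y \ne 0$ \emph{flat} if $\|y\|_\infty \le b\|y\|/\sqrt d$, where $b = C_2\sqrt L$. Let $y = s/\sqrt d + \sqrt v Z$ for a sign vector $s$. By Hoeffding's inequality, at least $d/10$ coordinates satisfy $s_iZ_i \ge 1$, except with probability $e^{-d/200}$. On this event,
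\[
\|y\| \ge \sqrt{d/10}\,(d^{-1/2} + \sqrt v)\,, \qquad \|y\|_\infty \le (d^{-1/2} + \sqrt v)\max\{1, \|Z\|_\infty\}\,.
\]
So, for a large constant $C_2$, the vector $y$ is flat with probability at least $1 - \varepsilon^2/2$, for all $s$ and $v$.

We now define the denoiser. It returns zero if $y$ is not flat. There are finitely many possible lists, and each exact denoiser maps into the unit ball. So the flat inputs $(y,v)$ can be split into finitely many Borel cells, on each of which every exact denoiser varies by at most $\varepsilon/4$. Fix a representative in each cell, and give each cell an independent uniform offset $U \in [0,1]$. On a cell, $\hat D$ returns the exact denoiser at the representative, with each coordinate rounded to the nearest point of $\frac{\varepsilon}{2\sqrt d}(\mathbb Z + U)$. Its error is at most $\varepsilon/2$ on flat inputs and at most $1$ elsewhere. Hence $\hat D$ is $\varepsilon$-accurate for all lists and offsets.

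\textbf{A reference run.} The denoiser does not depend on the order of the list, so we may assume that $\theta_* = s_1/\sqrt d$. Let $D'$ be the exact denoiser of the list $s_2, \ldots, s_J$. Define $\hat D'$ from $D'$ with the same cells, representatives and offsets. The \emph{reference run} executes the algorithm with the same observations and random bits, but with $\hat D'$ in place of $\hat D$. This run is independent of the unobserved signs of $s_1$. We show that it agrees with the real run with probability at least $0.98$.

We use two known facts. First, by \cite{montgomery}, there is a universal $C_3$ such that, for a uniform sign vector $s$, a unit vector $u$ and $0 < x \le 1/\|u\|_\infty$,
\[
\Prob(u\T s > x/C_3) \ge e^{-C_3x^2}/C_3\,.
\]
Set $z = \sqrt{H/(8C_3^3)}$. Since $H \le cd/L$, we may take $x = C_3z$ for every flat unit vector $u$. This gives $\Prob(u\T s > z) \ge 2e^{-H/4}$.

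Second, for $m$ i.i.d.\ points in $\R^d$, the largest deviation between the empirical and true probabilities of a halfspace has mean at most $C\sqrt{d/m}$ \cite[Section 8.3]{vershynin}. Since $H \ge CL$, Markov's inequality shows that, with probability at least $0.99$,
\begin{equation}
\#\{j \ge 2 : u\T s_j > z\} \ge (J-1)e^{-H/4} \ge e^{H/2} \quad \text{for all flat unit vectors } u\,.
\label{eq:many}
\end{equation}

Consider a call in the reference run that visits a new cell, with representative $(y,v)$, and let $u = y/\|y\|$. With $N \le c\sqrt{dH/L}$ observations, the observed signs contribute at most $Nb/\sqrt d \le z/2$ to $u\T s_1$. By Hoeffding's inequality, the other signs contribute more than $z/2$ with probability at most $e^{-z^2/8}$.

Suppose that $u\T s_1 \le z$ and \eqref{eq:many} holds. All atoms have the same norm, so at least $e^{H/2}$ of them have a larger posterior weight than the first. Its weight is then at most $e^{-H/2}$, and $\|D_v(y) - D'_v(y)\|_1 \le 2\sqrt d\, e^{-H/2}$. The offset of a new cell is independent of the list and of the run so far. So the two rounded answers differ with probability at most $4de^{-H/2}/\varepsilon$.

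Calls at inputs that are not flat, or in cells visited before, cannot cause a first disagreement. The runs therefore differ with probability at most
\[
0.01 + e^{cH}\big(e^{-z^2/8} + 4de^{-H/2}/\varepsilon\big) \le 0.02\,.
\]

\textbf{Error of the reference run.} Let $\hat\theta$ be its output, and let $u$ be a unit vector parallel to it. Then $\|\hat\theta - \theta_*\|^2 \ge 1 - (u\T\theta_*)^2$. The observed coordinates contribute at most $\sqrt{N/d} \le 1/4$ to $|u\T\theta_*|$. The others contribute more than $1/4$ with probability at most $2e^{-d/32} \le 0.01$. So the real run has squared error at least $3/4$ with probability at least $0.97$. Its mean squared error exceeds $1/2$ on average over the lists and offsets, and hence for some fixed choice of them. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}
\label{app:bandit}

\textbf{Part (a).} The regret in each round lies in $[0,2]$, so we may assume that $N \le n$. Exploration costs at most $2N$. Under uniform exploration, \eqref{eq:linear} satisfies Assumption~\ref{ass:stream} with $\sigma = 1$ and $R^2 = r$. So $v$ satisfies \eqref{eq:variance} with $\eta = 1$ and $\delta = 1/n$. If exploration outlasts the horizon, we continue it hypothetically to define the estimate.

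Let $\mathrm{gap}(\theta_*, \hat\theta) \in [0,2]$ be the expected one-round regret of acting greedily with respect to $\hat\theta$. Let $a_*$ and $\hat a$ be the optimal and greedy actions in context $x$. By the definition of $\hat a$ and \eqref{eq:features},
\begin{align*}
\mathrm{gap}(\theta_*, \hat\theta)
&\le \E_x\big[(\phi(x,a_*) - \phi(x,\hat a))\T(\theta_* - \hat\theta)\big] \\
&\le \E_x\Big[\Big(2\sum_a\big(\phi(x,a)\T(\theta_* - \hat\theta)\big)^2\Big)^{1/2}\Big]
\le \sqrt{2K}\,\|\theta_* - \hat\theta\|\,.
\end{align*}
Since $v_t \ge v \ge 1/n$, the mutual information at both noise levels is at most $H$. Under the ideal law in Theorem~\ref{thm:posterior}, $\E\|\tilde\theta - \theta_*\|^2$ is twice the minimum mean squared error. By \eqref{eq:immse}, it is at most $4v_tH \le 8vH$. Thus
\[
\Reg(n) \le 2N + n\big(4\sqrt{KHv} + 2/n + 2\Delta_t\big)\,.
\]
For the denoiser with exactly Gaussian evidence, the mean squared error is at most $2vH + \varepsilon^2$. Theorem~\ref{thm:main} then gives the same bound with $\sqrt{2K}\,\varepsilon$ in place of $2\Delta_t$. Finally, the choice of $N$ ensures that $n\sqrt{KH/N} \le N$ and $n\sqrt{KHr\log n}/N \le N$. Hence $n\sqrt{KHv} \le CN$.

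\textbf{Part (b).} Use the prior and denoiser from Appendix~\ref{app:blackbox}. Let the context $x$ be uniform on $\{1, \ldots, d\}$, let the two actions have features $\pm\sqrt d\, e_x$, and let the rewards be noiseless. Then \eqref{eq:features} holds with $r = d$. Each round reveals one sign of $\theta_*$, so the real and reference runs again agree with probability at least $0.98$.

In any round, the context is new with probability at least $1 - n/d \ge 15/16$. In that case, the action of the reference run is independent of the relevant sign, and its expected regret is $1$. So the expected regret of the real run is at least $15/16 - 2\cdot0.02 > 1/2$ in every round. Averaging over the lists and offsets gives a fixed instance with $\Reg(n) \ge n/2$. \qed

\end{document}
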